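# How large must the source be? Tight bounds for bisimulation policy transfer in navigation tasks

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

**General Terms**

Theory

**Keywords**

Markov Decision Processes, Bisimulation, Policy transfer, Lower bounds

## 1. MAIN RESULTS

Policy transfer is most attractive when a small Markov Decision Process (MDP) can stand in for a large one. Castro & Precup (2010) gave four transfer algorithms based on bisimulation, proved guarantees for three, and tested them by transferring from a small navigation task to a larger one. Their guarantees depend on the distance between the two tasks. We ask how far the guarantees can be improved by designing the source, and we determine how many states the source needs before they say anything useful about a navigation task.

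We consider a finite source $M_1=\langle S_1,A_1,P_1,R_1\rangle$ and a finite target $M_2=\langle S_2,A_2,P_2,R_2\rangle$, with a common discount $\gamma\in(0,1)$. Let $\pi^*$ be an optimal deterministic source policy. For $d:S_1\times S_2\to\mathbb R$, put
$$\delta_d(s,a;t,b)=|R_1(s,a)-R_2(t,b)|+\gamma\min\mathbb E\,d(s',t'),$$
where the minimum is over couplings of $s'\sim P_1(s,a)$ and $t'\sim P_2(t,b)$. Each recursive definition below is a monotone contraction, so it has a unique solution. Each guarantee is a lower bound on $Q_2^*(t,a_t)$, where $a_t$ is the transferred action. For $\varepsilon\in(0,1)$, a source *$\varepsilon$-certifies* $t$ if that lower bound is at least $\varepsilon V_2^*(t)$.

We use three classes of tasks.

- A *goal task* has an absorbing state $g$ with reward 0, and $R(z,a)=P(g\mid z,a)$ elsewhere.
- A *maze* is a goal task on a connected graph. The agent can wait or try to move to any neighbor. A move succeeds with probability $q\in(0,1]$ and otherwise leaves the agent in place.
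- The *room* of dimension $D$ and side $L$ is the maze on $\{0,\dots,L\}^D$ with goal $0$ and actions $\pm e_i$ and wait. Moves into a wall do nothing. Its *far corner* is $(L,\dots,L)$.

Bisimulation metrics are due to Ferns, Panangaden & Precup (2004), and lax metrics to Taylor, Precup & Panangaden (2009). Tao, Xu & You (2025) bound the total loss of the first transfer algorithm by $2(1-\gamma)^{-1}\max_t\min_s d_\sim(s,t)$. These works bound the loss in terms of the distance. We know of no earlier tight bound on the size of a source that makes the distance small in a noisy navigation task.

The closest lower bounds concern the accuracy of a Markov chain used as a clock. Aldous & Shepp (1987) showed that an absorption time of a continuous-time chain with $k$ transient states has coefficient of variation at least $k^{-1/2}$. Norris, Peres & Zhai (2017) bounded the probability of first hitting a state at time $n$ by $k/n$, and by $\sqrt{2k}/n$ for reversible chains when $n\ge4k+4$. Transfer requires a bound for *controlled* systems that run *several clocks at once*, which we prove in Proposition 2.2. Aden-Ali, Han, Nelson & Yu (2022) study the related problem of storing several approximate counters. They bound the number of bits up to a constant factor, whereas we need the number of states up to a constant factor.

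For fixed $\varepsilon$ and $D$, the smallest source that $\varepsilon$-certifies the far corner of a room with $L\ge2$ has the following size. Here $\lambda=(DL/q)\ln(1/\gamma)$ is the expected travel time, measured in discount horizons. No constant depends on $\gamma$ or $q$.

| Algorithm | Number of source states |
|---|---|
| Bisimulation metric | $\Theta(L^D)$ |
| Lax bisimulation | $\Theta(L)$ |
| Pessimistic, or optimistic for one step | no source suffices |
| Optimistic at every step (goal-task sources, $\lambda\le\sqrt{DL}$) | $\Theta(1+\lambda^2)$ |

**Bisimulation-metric algorithm:** Here $A_1=A_2$ and $d_\sim(s,t)=\max_a\delta_{d_\sim}(s,a;t,a)$. The guarantee is $Q_2^*(t,a_t)\ge V_2^*(t)-2\min_s d_\sim(s,t)$. Noise blurs each coordinate by about $\sqrt L$ on the way to the goal, so one might expect $L^{D/2}$ states to suffice. In fact no source saves more than a constant factor over the target itself.

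THEOREM 1.1. *Let $t$ be the far corner of a room. For all $\gamma$ and $q$, every source that $\varepsilon$-certifies $t$ under $d_\sim$ has at least $cL^D$ states, where $c>0$ depends only on $\varepsilon$ and $D$. This order is tight.*

The source may have arbitrary transitions and real rewards. It need not be an aggregation of the target.

**Lax-bisimulation algorithm:** The action sets may now differ. The distance $d_L(s,t)$ is the larger of $\max_a\min_b\delta_{d_L}(s,a;t,b)$ and $\max_b\min_a\delta_{d_L}(s,a;t,b)$. The guarantee is the one above, with $d_L$ in place of $d_\sim$.

THEOREM 1.2. *Let $t$ be at distance $\ell\ge1$ from the goal of any maze. Every source that $\varepsilon$-certifies $t$ under $d_L$ has at least $c\ell$ states, where $c>0$ depends only on $\varepsilon$. For the far corner of a room, $\ell+1$ states suffice.*

The lower bound extends to other kinds of noise if the value is not too small. Let $h(z)$ be the least expected time to reach the goal from $z$.

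THEOREM 1.3. *Let the target be a goal task in which $h$ is finite and changes by at most $B$ in any transition. If $V_2^*(t)\ge v_0>0$, then every source that $\varepsilon$-certifies $t$ under $d_L$ has at least $c\,h(t)$ states, where $c>0$ depends only on $\varepsilon$, $B$ and $v_0$.*

For example, take a gridworld in which moves succeed with probability $q>1/2$ and otherwise slip to another neighbor or fail. Any neighbor can be reached in expected time at most $1/(2q-1)$, unless the goal is reached first. So the theorem applies with $B=1/(2q-1)$.

**Pessimistic algorithm:** This algorithm keeps only the optimal source actions. We take its distance to be the lax distance after this pruning, $d_\approx(s,t)=\max_b\delta_{d_\approx}(s,\pi^*(s);t,b)$. The guarantee is $Q_2^*(t,a_t)\ge\max_s\{V_1^*(s)-d_\approx(s,t)\}$. The optimistic measure in the extended abstract of Castro & Precup changes only the first step: $d_{Opt}(s,t)=\min_b\delta_{d_\approx}(s,\pi^*(s);t,b)$.

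THEOREM 1.4. *Let $t$ be at distance at least 2 from the goal of a maze. Then $V_1^*(s)\le d_{Opt}(s,t)\le d_\approx(s,t)$ for every source and every $s$. Hence neither measure certifies any positive value.*

**Optimistic algorithm:** Applying their idea of optimism at every step gives
$$d_*(s,t)=\min_b\delta_{d_*}(s,\pi^*(s);t,b).$$
The minimizing action $b$ still satisfies $Q_2^*(t,b)\ge V_1^*(s)-d_*(s,t)$, as we check below. We now require the source to be a goal task. Some restriction is needed: for a one-state source that pays 1 forever, $V_1^*-d_*=V_2^*$, and computing $d_*$ amounts to solving the target.

THEOREM 1.5. *Let $t$ be at distance $\ell\ge1$ from the goal of any maze, and let $\lambda=(\ell/q)\ln(1/\gamma)$. Some goal task with at most $C(1+\lambda^2)$ states $\varepsilon$-certifies $t$ under $d_*$. If $\lambda\le\sqrt\ell$, every goal task that does so has at least $c(1+\lambda^2)$ states. The constants $c,C>0$ depend only on $\varepsilon$.*

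## 2. PROOFS

**Comparing values:** Write $T^af(x)=R(x,a)+\gamma\sum_yP(y\mid x,a)f(y)$, $T=\max_aT^a$ and $V_n=T^n0$. Integrating against an optimal coupling gives
$$f_1(s)-f_2(t)\le d(s,t)\ \text{ for all } s,t\quad\Longrightarrow\quad T_1^af_1(s)-T_2^bf_2(t)\le\delta_d(s,a;t,b).\tag{1}$$
The same holds with both differences reversed.

Call $(f_1,f_2)$ *$d$-close* if $|f_1(s)-f_2(t)|\le d(s,t)$ for all $s,t$. The pair $(0,0)$ is close, and closeness is preserved by pointwise maxima, minima and limits. By (1), $d_\sim$-closeness is preserved by $(T_1^a,T_2^a)$, and $d_L$-closeness by $(T_1,T_2)$. This is the usual induction for these metrics.

Replacing $R_1$ by $\max(R_1,0)$ cannot increase $d_\sim$ or $d_L$, because $R_2\ge0$. So in Theorems 1.1–1.3 we may assume $R_1\ge0$. Write $v=V_2^*(t)$. In those theorems some source state $s$ satisfies
$$2d(s,t)\le(1-\varepsilon)v,\qquad\text{and hence}\qquad v/2\le V_1^*(s)\le3v/2.\tag{2}$$

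**Removing the discount:** A *reachability problem* is an undiscounted MDP with $k$ ordinary states and two absorbing states, win and lose. Fix disjoint nonempty classes $1,\dots,D$ of actions. Let $F_n^i(x)$ be the optimal probability of winning from $x$ with at most $n$ actions of class $i$. Other actions are unlimited, and the controller may stop. This function is nondecreasing in $n$, and constant in $n$ at win and lose. When all actions form one class we write $F_n$.

Doob's transform turns an MDP with nonnegative rewards into a reachability problem. Its ordinary states are those with $V^*>0$, and
$$\tilde P(y\mid x,a)=\frac{\gamma P(y\mid x,a)V^*(y)}{V^*(x)},\qquad\tilde P(\text{win}\mid x,a)=\frac{R(x,a)}{V^*(x)}.$$
These probabilities sum to at most 1 because $T^aV^*\le V^*$. The remainder goes to lose.

Let $V_n^i$ be the optimal discounted value with at most $n$ actions of class $i$. By finite-horizon dynamic programming, it is a limit of functions built from 0 by maxima and the operators $T^a$. Dividing that recursion by $V^*$ gives the recursion for $F_n^i$. Thus $V_n^i=V^*F_n^i$, and likewise $V_n=V^*F_n$.

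**Noise forces spreading:** The next lemma is a discrete analogue of Krylov's (1980) occupation estimate for diffusions. Its proof couples the process to a uniform measure, as in transport proofs of the isoperimetric inequality.

LEMMA 2.1. *Let $X_0,\dots,X_N$ be random elements of a finite set, with laws $\nu_u$. For $u<N$, let $\xi_u$ be uniform on $\{0,1\}^D$ and independent of $X_u$. Suppose that functions $G_u^i\in[0,1]$ and $\Delta_u^i\ge0$ satisfy*
$$\mathbb E[G_{u+1}^i(X_{u+1})\mid X_u,\xi_u]\le G_u^i(X_u)+(2\xi_u^i-1)\Delta_u^i(X_u)\tag{3}$$
*for $i=1,\dots,D$. Then*
$$\sum_{u<N}\sum_x\nu_u(x)^{1+1/D}\min_i\Delta_u^i(x)\le16D^2.$$

PROOF. Let $U$ be uniform on $[0,1]^D$. Let $\Psi_u\in[0,D]$ be the supremum of $\mathbb E\sum_iU^iG_u^i(X)$ over couplings of $U$ with $X\sim\nu_u$. Fix one such coupling.

Given $X=x$, the density of $U$ is at most $1/\nu_u(x)$. Let $m$ be the vector of its conditional coordinate medians. The cube with center $m$ and half-side $\nu_u(x)^{1/D}/4$ has conditional probability at most $2^{-D}\le1/2$. Hence some coordinate $i=i(x)$ satisfies
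$$\mathbb E[\,|U^i-m^i|\mid X=x]\ge\nu_u(x)^{1/D}/(8D).$$

For this coordinate set $\xi^i=\mathbf 1\{U^i>m^i\}$, and use fresh fair coins for the others. Given $X=x$, the vector $\xi$ is uniform. The conditional mean of $U^i(2\xi^i-1)$ is the left side of the last display for $i=i(x)$, and zero for the other coordinates.

Now draw $X'$ from the law of $X_{u+1}$ given $(X_u,\xi_u)=(X,\xi)$, conditionally independently of $U$. Then $X'\sim\nu_{u+1}$. Let $e_u^i\ge0$ be the slack in (3). Since $0\le U^i\le1$,
$$\mathbb E\sum_iU^iG_{u+1}^i(X')\ge\mathbb E\sum_iU^iG_u^i(X)+\frac1{8D}\sum_x\nu_u(x)^{1+1/D}\min_i\Delta_u^i(x)-\sum_i\mathbb Ee_u^i.$$
The left side is at most $\Psi_{u+1}$. Taking the supremum over couplings turns the first term on the right into $\Psi_u$. Finally, $\mathbb Ee_u^i=\mathbb EG_u^i(X_u)-\mathbb EG_{u+1}^i(X_{u+1})$, which sums over $u$ to at most 1. Summing over $u$ gives the bound $8D(D+D)$. ∎

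**Several clocks at once:** Consider a strategy that reads a word $\omega$ over $\{1,\dots,D\}$ one letter at a time, without seeing later letters. It answers letter $i$ with an action of class $i$. Let $X_\omega$ be the state it reaches from a fixed start, and let $c_i$ be the number of occurrences of $i$ in $\omega$.

PROPOSITION 2.2. *Consider a reachability problem with $k$ ordinary states, and integers $1\le w\le\mu/2$. Suppose that one such strategy satisfies*
$$\mathbb E\min_i\big[F^i_{\mu-c_i+w}(X_\omega)-F^i_{\mu-c_i-w}(X_\omega)\big]\ge\varepsilon\tag{4}$$
*for every word with all $c_i\le\mu/2$. Then $k\ge c\,\big(\mu/(w+\sqrt\mu)\big)^{2D}$, where $c>0$ depends only on $\varepsilon$ and $D$.*

PROOF. Put $W=w+\lceil\sqrt{D\mu/\varepsilon}\,\rceil$ and $N=2\lfloor\mu/8\rfloor$. If $\mu<8$ or $W>\mu/4$, the claim follows from $k\ge1$. Otherwise $\mu/8\le N\le\mu/4$, and all subscripts below are nonnegative.

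Fix $j\in\{0,\dots,N-1\}^D$. First give the strategy $j_i$ copies of each letter $i$. Then run rounds $u=0,\dots,N-1$. In round $u$, toss fair coins $\xi_u^1,\dots,\xi_u^D$ and give it, in increasing order, the letters $i$ with $\xi_u^i=1$. Let $X_u$ be the state after $u$ rounds, with law $\nu_{j,u}$. Define
$$r_u^i=\mu-j_i-\frac N2+\sum_{u'=u}^{N-1}\xi_{u'}^i,\qquad G_u^i(x)=\frac1{2W}\sum_{b=-W}^{W-1}\mathbb EF^i_{r_u^i+b}(x).$$
Conditioning on $\xi_u^i$ and telescoping in $b$ gives
$$\Delta_u^i(x):=G_u^i(x)-G_{u+1}^i(x)=\frac1{4W}\,\mathbb E\big[F^i_{r_{u+1}^i+W}(x)-F^i_{r_{u+1}^i-W}(x)\big].$$
Put $y_{j,u}(x)=4W\min_i\Delta_u^i(x)\in[0,1]$. We estimate three sums over all triples $(j,u,x)$ with $u<N$.

First, round $u$ uses class $i$ exactly $\xi_u^i$ times. By optimality of $F^i$, for every $n\ge0$,
$$\mathbb E[F_n^i(X_{u+1})\mid X_u,\xi_u]\le F^i_{n+\xi_u^i}(X_u).$$
Average this over $n=r_{u+1}^i+b$. The right side becomes $G_{u+1}^i(X_u)+2\xi_u^i\Delta_u^i(X_u)$, which gives (3). Applying Lemma 2.1 for each $j$,
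$$\sum\nu^{1+1/D}y\le64D^2WN^D.\tag{5}$$

Second, for fixed $u$ and $x$, the quantity $4W\Delta_u^i(x)$ depends on $j$ only through $j_i$. Its sum over $j_i$ is at most $2W$, because each increment of $n\mapsto F_n^i(x)$ is counted at most $2W$ times. It vanishes at win and lose. Bounding $y^D$ by the product over $i$ gives
$$\sum y^D\le kN(2W)^D.\tag{6}$$

Third, let $c_i\le\mu/2$ be the letter counts after $u$ rounds. The difference
$$r_{u+1}^i-(\mu-c_i)=\sum_{u'\ne u}\xi_{u'}^i-N/2$$
has second moment $N/4$. By Chebyshev's inequality, all $D$ differences have absolute value at most $W-w$, except with probability at most $\varepsilon/2$. In that case each interval $r_{u+1}^i\pm W$ contains the interval $\mu-c_i\pm w$. The vector $r_{u+1}$ is independent of $X_u$, and a minimum of expectations is at least the expected minimum. So (4) gives $\mathbb E\,y_{j,u}(X_u)\ge\varepsilon/2$. Writing $\sum'$ for the sum over triples with $y\ge\varepsilon/4$, we obtain
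$${\sum}'\nu y\ge(\varepsilon/4)N^{D+1}.\tag{7}$$

By Hölder's inequality,
$$\Big({\sum}'\nu y\Big)^{D+1}\le\Big({\sum}'\nu^{1+1/D}y\Big)^D{\sum}'y.$$
Also $\sum'y\le(4/\varepsilon)^{D-1}\sum y^D$. Substituting (5)–(7) yields
$$k\ge\left(\frac{\varepsilon^2N^2}{2048D^2W^2}\right)^D.\qquad∎$$

COROLLARY 2.3. *If $F_{\mu+w}(s)-F_{\mu-w}(s)\ge\varepsilon$ for integers $1\le w\le\mu$, then $k\ge c\,\mu^2/(w+\sqrt\mu)^2$, where $c>0$ depends only on $\varepsilon$.*

PROOF. The case $w>\mu/2$ is trivial. Otherwise follow the optimal strategy for deadline $\mu+w$. Then $F_{\mu+w-u}(X_u)$ is a martingale and $F_{\mu-w-u}(X_u)$ is a supermartingale. So (4) holds with $D=1$. ∎

**Arrival times in a maze:** Let $\Gamma_n$ be the time of the $n$th success in independent trials with success probability $q$. From distance $\ell$, no policy reaches the goal before time $\Gamma_\ell$, and a shortest path attains this time. Therefore
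$$V_{2,n}(t)=\mathbb E[\gamma^{\Gamma_\ell-1}\mathbf 1\{\Gamma_\ell\le n\}].$$
Put $p=1-\gamma(1-q)$ and $\beta=\gamma q/p$. Let $\sigma_n$ be the time of the $n$th success when the success probability is $p$. The identity $\gamma^jq(1-q)^{j-1}=\beta p(1-p)^{j-1}$ gives
$$V_2^*(t)=\beta^\ell/\gamma,\qquad V_{2,n}(t)=V_2^*(t)\,\mathbb P(\sigma_\ell\le n).\tag{8}$$
After Doob's transform, a move toward the goal thus succeeds with probability $p$ and otherwise leaves the agent in place.

For given $n$, choose $\mu=\lceil n/p\rceil$ and $w=1+\lceil\mu\sqrt{2D/(\varepsilon n)}\,\rceil$. Since $\operatorname{Var}\sigma_n\le\mu^2/n$ and $\mu\ge n$,
$$\mathbb P\big(\sigma_n\notin(\mu-w,\mu+w]\big)\le\frac\varepsilon{2D},\qquad w+\sqrt\mu=O(\mu/\sqrt n).\tag{9}$$
Also $w\le\mu/2$ once $n$ exceeds a constant depending on $\varepsilon$ and $D$. We assume this below, since for smaller $n$ the claimed lower bounds are trivial.

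PROOF OF THEOREM 1.1. Let class $i$ consist of the action $-e_i$, and use (9) with $n=L$. Fix a word $\omega$ with all $c_i\le\mu/2$. Let $T^\omega$ be the composition of the operators of its actions, with the first letter outermost. In each MDP define
$$f^-=\max_iV^i_{\mu-c_i-w},\qquad f^+=\max\{f^-,\ \min_iV^i_{\mu-c_i+w}\}.$$
Then $f^+-f^-=V^*\psi$, where
$$\psi=\big(\min_iF^i_{\mu-c_i+w}-\max_iF^i_{\mu-c_i-w}\big)_+$$
vanishes at win and lose. The rewards collected along $\omega$ cancel in the difference, so
$$T^\omega f^+(x)-T^\omega f^-(x)=V^*(x)\,\mathbb E_x\psi(X_\omega),\tag{10}$$
with the expectation taken in the transformed MDP.

Consider the transformed room. Only class $i$ can decrease coordinate $i$, and moves toward the goal never lose. Hence $F_n^i(z)=\mathbb P(\mathrm{Bin}(n,p)\ge z_i)$ at every ordinary state $z$. Give each class its own sequence of $p$-coins. Let $\sigma^i$ be the index of the $L$th success in sequence $i$. Let $\eta_i$ be the probability that $\sigma^i\notin(\mu-w,\mu+w]$, given the first $c_i$ coins of that sequence.

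If $\sigma^i>c_i$ for every $i$, all coordinates stay positive while $\omega$ is played. Then $F^i_{\mu-c_i\pm w}(X_\omega)$ is the conditional probability that $\sigma^i\le\mu\pm w$, and so $\psi(X_\omega)\ge1-\sum_i\eta_i$. Otherwise some $\sigma^i\le c_i\le\mu-w$. Then $\eta_i=1$, and the same inequality holds because $\psi\ge0$. By (9), the quantity (10) is therefore at least $(1-\varepsilon/2)v$ at $t$.

The source and target versions of $T^\omega f^+$ are $d_\sim$-close, and so are those of $T^\omega f^-$. By (2), in the source,
$$\mathbb E_s\psi(X_\omega)\ge\frac{(1-\varepsilon/2)v-(1-\varepsilon)v}{3v/2}=\frac\varepsilon3.$$
Since $\psi$ is at most the minimum in (4), Proposition 2.2 applies with $\varepsilon/3$. With (9) it gives $|S_1|\ge cL^D$. Taking $M_1=M_2$ shows tightness. ∎

PROOF OF THEOREM 1.2. Use (9) with $n=\ell$ and $D=1$. By (8),
$$V_{2,\mu+w}(t)-V_{2,\mu-w}(t)\ge(1-\varepsilon/2)v.\tag{11}$$
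The pairs $(V_{1,n},V_{2,n})$ are $d_L$-close. So (2) gives $F_{\mu+w}(s)-F_{\mu-w}(s)\ge\varepsilon/3$ in the transformed source. Corollary 2.3 gives $|S_1|\ge c\ell$.

For a room, use as source the one-dimensional room of side $\ell=DL$, and pair each cell $z$ with $\sum_iz_i$. Paired states offer the same choices among moving closer, moving away and staying, with the same rewards and probabilities. By induction on the fixed-point iteration started at 0, their lax distance is 0. ∎

PROOF OF THEOREM 1.3. We may assume that $\mu=\lceil h(t)\rceil$ exceeds any given constant. Let $\tau$ be the time at which the goal is reached. The process $h(X_{u\wedge\tau})+u\wedge\tau$ has increments bounded by $B+1$. It is a submartingale under every policy, and a martingale under a policy that attains $h$.

Fix a small $\eta>0$. By Azuma's inequality there is an integer $w=O(\sqrt\mu)$, with constant depending on $\eta$ and $B$, such that $\mathbb P(\tau\le\mu-w)\le\eta$ under every policy and $\mathbb P(\tau>\mu+w)\le\eta$ under the policy that attains $h$. Hence $V_{2,\mu-w}(t)\le\eta$ and $v\le\eta+\gamma^{\mu-w}$. Also
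$$V_{2,\mu+w}(t)\ge(1-\eta)\gamma^{\mu+w}\ge(1-\eta)(v-\eta)^{(\mu+w)/(\mu-w)}.$$
Taking $\eta$ small and then $\mu$ large gives (11), uniformly for $v\in[v_0,1]$. As before, Corollary 2.3 gives $|S_1|\ge c\mu$. ∎

In the remaining proofs, $J_n$ is the $n$-step value of $\pi^*$ in the source, so $J_n\to V_1^*$.

PROOF OF THEOREM 1.4. Apply (1) inductively with $f_2=0$ and $b$ the wait action. This gives $J_n(s)\le d_\approx(s,z)$ for all $s,z,n$, and hence $V_1^*(s)\le d_\approx(s,z)$. One more application of (1) gives
$$V_1^*(s)-R_2(t,b)\le\delta_{d_\approx}(s,\pi^*(s);t,b)$$
for every $b$. All rewards at $t$ are 0, so the claim follows. ∎

PROOF OF THEOREM 1.5. Induction with (1), using the minimizing action $b$, gives
$$J_n(s)-V_{2,n}(t)\le d_*(s,t)\tag{12}$$
for all states and all $n$. Passing to the limit and applying (1) once more proves the guarantee stated for $d_*$.

Put $\kappa=\ln(1/\gamma)$. For $\theta>0$ we have $\mathbb Ee^{-\theta\Gamma_1}=(1+(e^\theta-1)/q)^{-1}\le(1+\theta/q)^{-1}$. Therefore
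$$\mathbb Ee^{-\theta\Gamma_n}\le\exp\big(-\theta n/q+\theta^2n/(2q^2)\big).\tag{13}$$

*Upper bound.* Put $\alpha=1-\varepsilon$ and $j=\lceil486(1+\lambda)^2/\alpha^3\rceil$. If $j\ge\ell$, use the one-dimensional room of side $\ell$. Its far corner has value $v$ and is at $d_*$-distance 0 from $t$.

Otherwise we use a timer built by Erlang's method of stages. Put $m=(\ell-1)/q$ and $z=\alpha/(9\kappa)$. The source has one action. It passes through $j$ stages in order, leaving each with probability $j/(m+2z)$ per step. At a random time $\zeta$ it reaches a ready state, from which it enters the goal with probability $q$ per step. It has $j+2$ states, and its first state $s$ has value $(q/p)\mathbb E\gamma^\zeta$.

The equation for $d_*$ is the Bellman equation for minimizing the discounted sum of $|R_1-R_2|$ by choosing target actions and couplings. So the cost of any such strategy bounds $d_*$ from above. Let the target walk, independently of the source, to a neighbor of the goal, and wait there. It arrives at time $\Gamma=\Gamma_{\ell-1}$. If $\Gamma\le\zeta$, then from time $\zeta$ both systems try to enter their goals with the same coins, at zero cost. Otherwise the target waits forever. Since $v=(q/p)\mathbb E\gamma^\Gamma$,
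$$\frac{V_1^*(s)-d_*(s,t)}v\ge\frac{\mathbb E[\gamma^\zeta\mathbf 1\{\Gamma\le\zeta\}]}{\mathbb E\gamma^\Gamma}.$$

The means of $\Gamma$ and $\zeta$ are $m$ and $m+2z$. Since $j\le\ell-1$, both variances are at most $(m+2z)^2/j\le\alpha z^2/6$. So $\Gamma\le m+z\le\zeta\le m+3z$ with probability at least $1-\alpha/3$. By (13), $\mathbb E\gamma^\Gamma\le\gamma^me^{\lambda^2/(2\ell)}\le\gamma^me^{\alpha/3}$. The ratio is thus at least $(1-\alpha/3)e^{-2\alpha/3}\ge\varepsilon$.

*Lower bound.* Now put $m=\ell/q$ and $K=2e/\varepsilon$. We may assume $\lambda\ge2(K+1)$, since otherwise the claim is trivial. From $\lambda\le\sqrt\ell$ we get $1/\kappa=m/\lambda\ge1$ and $\operatorname{Var}\Gamma_\ell\le1/\kappa^2$.

Let $n=\lfloor m-K/\kappa\rfloor$, so that $n\ge m/2$. Chebyshev's inequality gives $\mathbb P(\Gamma_\ell\le n)\le K^{-2}$, and Jensen's gives $v\ge\gamma^{m-1}$. By Cauchy–Schwarz and (13) with $\theta=2\kappa$,
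$$V_{2,n}(t)\le e\gamma^{m-1}/K\le\varepsilon v/2.$$

Suppose $V_1^*(s)-d_*(s,t)\ge\varepsilon v$. Let $\tau$ be the time at which the source reaches its goal from $s$ under $\pi^*$. By (12),
$$\mathbb E[\gamma^{\tau-1}\mathbf 1\{\tau>n\}]=V_1^*(s)-J_n(s)\ge\varepsilon v/2.$$
Since $\kappa(m-n)\le K+1$, it follows that $\mathbb E[\gamma^{\tau-n}\mathbf 1\{\tau>n\}]\ge2\varepsilon'$, where $\varepsilon'=\varepsilon e^{-K-1}/4$. With $w=\lceil\ln(1/\varepsilon')/\kappa\rceil$, we get $\mathbb P(n<\tau\le n+2w)\ge\varepsilon'$.

Apply Corollary 2.3 to the undiscounted source chain, with its goal as win and $\mu=n+w$. We have $w=O(m/\lambda)$ and $\mu\ge m/2\ge\lambda^2/2$. Therefore $|S_1|\ge c\lambda^2$. ∎

## 3. CONCLUSIONS AND FUTURE WORK

In an open room with the goal a bounded number of horizons away, the algorithms separate sharply. The bisimulation guarantee needs a source proportional to the volume of the room, and the lax guarantee needs one proportional to its diameter. Optimism at every step needs only a constant number of states. This gives a quantitative form to the observation of Castro & Precup that bisimulation is pessimistic.

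Our results concern what the guarantees certify, and a transferred action may be good without being certified. The constants are also too weak to say anything about the 44-state target in their experiments. We leave open whether Theorem 1.1 holds with sideways slips, and what size optimism needs when $\lambda>\sqrt\ell$. Options in the target are not covered. Since the proofs count decisions, options that shorten the route may allow much smaller sources.
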